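# The minimax exponent of a conditional dose effect in multilevel binary functional data with unspecified random intercepts

Claude

*Autonomous unpublished manuscript*

**Abstract**

A treatment effect on binary curves can be reported as a population average or conditionally on random effects. We determine how accurately the conditional effect can be estimated when the random-effects distribution is unspecified. Our logistic model has two unknown smooth dose curves, a randomized dose that is constant within each treatment cycle, and cycle-level random intercepts whose distribution may vary between subjects. Each of $N$ cycles is observed at $m\ge2$ uniformly distributed times. If the ranges of the two curves share an interval, the minimax error for the time-averaged conditional log odds ratio has order $N^{-1/2}$. If the ranges are disjoint nondegenerate intervals and $m=o(\log N)$, it is $N^{-\omega/2+o(1)}$. Here $\omega\in(0,1)$ is the smallest value, between the two ranges, of their harmonic measure in a strip. For fixed $m$ the upper and lower bounds differ by a power of $\log N$. The lower bound holds arbitrarily close to normal random intercepts. One estimator attains the upper bounds without knowing $\omega$. For disjoint ranges, order $\log N$ measurements per cycle are necessary and sufficient to restore the parametric rate.

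**Key words:** Between-cluster covariate; Harmonic measure; Logistic mixed model; Marginal model; Minimax rate; Multilevel functional data

## 1 Introduction

In many clinical studies a binary state is monitored through several treatment cycles, and the dose changes only between cycles. Chen, Wang, Paik and Choi (2013) developed penalized spline estimating equations for the population-average dose effect in such data. They preferred a marginal model to a mixed model because its parameters are population averages and it needs no integration over random effects. Their comparison leads to a statistical question. If we decline to specify the random-effects distribution, as the marginal analyst does, how much accuracy does a conditional interpretation cost?

For a covariate that varies within clusters, conditional likelihood eliminates a logistic random intercept and gives the parametric rate (Andersen 1970; see also Chamberlain 2010, and Garcia and Ma 2016). The same step eliminates every covariate that is constant within clusters. Heagerty and Zeger (2000) stressed that the conditional effect of such a covariate is an extrapolation. Chen, Zhang and Davidian (2002) conjectured that its estimation suffers when the random-effects distribution is misspecified. Neuhaus et al. (1992) and McCulloch and Neuhaus (2011), on the other hand, found little bias under the alternatives they examined.

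For an unrestricted mixing distribution, Butler and Louis (1997) gave conditions for identifiability and consistency. In single-index models, Horowitz and Härdle (1996) estimated coefficients of discrete covariates at the parametric rate when the index ranges overlap. Ishwaran (1996) showed that scale parameters in mixtures can have slower rates. To our knowledge, the optimal rate for a between-cluster logistic coefficient without overlap has not been found.

We find its exact exponent, with nonparametric time curves and two levels of clustering. The parametric rate holds when the two marginal risk curves take a common interval of values. When one curve stays above the maximum of the other and cycles are sparsely sampled, every estimator loses a power of the sample size. The exponent can be any number between $0$ and $1/2$.

The proofs use the theory of analytic continuation from inexact data (Demanet and Townsend 2019; Trefethen 2020). That theory bounds the value of a function at a given point. Our unknown is the displacement between two observed pieces of a function, and a Wronskian identity reduces it to the harmonic measure at the worst point between them. The lower bound adapts the interpolation method of Hermite and Walsh (Walsh 1969) so that the interpolant comes from a probability density.

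Section 1.1 describes the motivating data. Section 2 gives the model and the estimator, and section 3 gives the rates. Section 4 compares conditional and marginal effects, and section 5 discusses limitations. All proofs are in the technical appendix.

### 1.1 Motivating example: two risk curves with disjoint ranges

In the Nimodipine study analyzed by Chen et al. (2013), patients contributed 562 cycles at a low or a high dose. The binary outcome was loss of cerebral autoregulation. The fitted marginal risk ran from 20% to 28% in low-dose cycles, and from 31% to 35.5% in high-dose cycles.

Under a random-intercept model, equal marginal risks correspond to equal conditional linear predictors. A level of risk reached under both doses would therefore tie the two conditional curves together. The fitted curves have no such level, and this is the configuration we study. The example is only a motivation: its doses were not randomized, its times lay on a grid, and the fitted ranges have sampling error.

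## 2 Conditional models and minimum distance estimation

### 2.1 Multilevel binary functional data

Subjects are indexed by $i\le n$, cycles by $j\le J$, and measurements by $k\le m$, where $m\ge2$. Put $N=nJ$ and $H(x)=1/(1+e^{-x})$. We observe doses $W_{ij}\in\{0,1\}$, times $T_{ijk}$ and binary outcomes $Y_{ijk}$. Given the doses, times and unobserved intercepts $b_{ij}$, the outcomes are independent with

$$\Pr(Y_{ijk}=1\mid W,T,b)=H\{f_{W_{ij}}(T_{ijk})+b_{ij}\}.\tag{1}$$

Fix $M\ge3$. We use the following conditions.

**A1.** The doses are Bernoulli$(1/2)$ and the times are uniform on $[0,1]$. They are independent of each other and of all random effects.

**A2.** The curves $f_0,f_1$ belong to the class $\mathcal F$ of functions with $|f|\le M$, $|f'|\le M$ and $f'$ Lipschitz with constant $M$.

**A3.** Subjects have distributions $G_1,\dots,G_n$, drawn independently from an unknown law $Q$ on
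$$\mathcal G=\{G: G([-M,M])\ge1/2\}.$$
Given these distributions, the intercepts are independent and $b_{ij}\sim G_i$.

An example is $b_{ij}=\alpha_i+\gamma_{ij}$, with bounded subject effects, independent cycle effects of any common distribution, and $M$ large enough. The case $J=1$ is ordinary random-intercept logistic regression with a cluster-level treatment.

Our target is the time-averaged conditional log odds ratio

$$\beta_C=\int_0^1\{f_1(t)-f_0(t)\}\,dt.$$

Moving a constant from the intercepts to both curves does not change $\beta_C$, so no centering is needed.

Write $\mu_G(z)=\int H(z+b)\,dG(b)$ and $G^*=E(G_i)$. The marginal risk under dose $a$ is $\pi_a=\mu_{G^*}\circ f_a$. Since $\mu_{G^*}$ is strictly increasing, the ranges of $f_0$ and $f_1$ overlap exactly when those of $\pi_0$ and $\pi_1$ do.

### 2.2 The estimator

For $\theta=(f_0,f_1,G)$ in $\Theta=\mathcal F^2\times\mathcal G$, let $P_\theta$ be the law of $(W,T_1,T_2,Y_1,Y_2)$ in a cycle with intercept distribution $G$. Define $d(P,\tilde P)$ as the supremum of $|P(\mathcal A)-\tilde P(\mathcal A)|$ over the events

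$$\mathcal A=\{W=a,\ Y_1=y_1,\ Y_2=y_2,\ T_1\le x_1,\ T_2\le x_2\}.$$

Let $\widehat P$ be the corresponding empirical law of all $N$ cycles. Following the minimum distance principle of Wolfowitz (1957), choose $\widehat\theta\in\Theta$ with

$$d(\widehat P,P_{\widehat\theta})\le\inf_{\theta\in\Theta}d(\widehat P,P_\theta)+N^{-1/2},\tag{2}$$

and put $\widehat\beta_C=\beta_C(\widehat\theta)$. Restricting the choice to a countable $d$-dense subset makes it measurable. The estimator uses $M$, but no bandwidth, penalty or knowledge of the ranges.

## 3 Asymptotic properties

Fix compact intervals $I_0,I_1\subset[-M/3,M/3]$ of positive length. Let $\mathcal P$ consist of all $(f_0,f_1,Q)$ satisfying A2 and A3 for which $f_a([0,1])\supseteq I_a$, $a=0,1$. Define

$$\mathcal R_C=\inf_{\tilde\beta}\sup_{\mathcal P}E|\tilde\beta-\beta_C|,$$

where $\tilde\beta$ may use all the data.

When the intervals are disjoint, put $I=I_0\cup I_1$ and $S=\{z\in\mathbb C:|\operatorname{Im}z|<\pi\}$. Let $w$ be the bounded continuous function on $\overline S$ that is harmonic on $S\setminus I$, equals one on $I$, and vanishes on $\partial S$. Define

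$$\omega=\min\{w(x):x\text{ lies between }I_0\text{ and }I_1\}.\tag{3}$$

The maximum principle gives $0<\omega<1$. Positive constants $c,C$ may change between occurrences. Unless stated otherwise, they depend only on $M,I_0,I_1$.

**Theorem 1.** *Assume A1–A3. The following statements hold for all sufficiently large $N$, however $N$ is divided into subjects and cycles.*

1. *If $I_0\cap I_1$ has positive length, then for every $m\ge2$,*
$$cN^{-1/2}\le\mathcal R_C\le CN^{-1/2}.$$

2. *If $I_0$ and $I_1$ are disjoint and $2\le m\le c\log N$, then*
$$cN^{-\omega/2}\left(\frac{C\log N}{m}\right)^{-(2m+2)\omega}\le\mathcal R_C\le CN^{-\omega/2}(\log N)^4.\tag{4}$$
*In particular, $\mathcal R_C=N^{-\omega/2+o(1)}$ whenever $m=o(\log N)$.*

3. *If $m\ge C\log N$, then $cN^{-1/2}\le\mathcal R_C\le CN^{-1/2}$, whatever the positions of the intervals.*

*The estimator (2) attains the upper bounds in parts 1 and 2.*

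**Remark 1.** For disjoint intervals and $m\le c'\log N$ with $c'$ small enough, the left side of (4) eventually exceeds $N^{-(1+\omega)/4}$. Thus order $\log N$ measurements per cycle are necessary as well as sufficient for the parametric rate. When $m=o(\log N)$, two measurements per cycle already give the best exponent.

If the dose effect is constant in time, the two ranges have equal length. The exponent is then a ratio of elliptic integrals.

**Corollary 1.** *Suppose both intervals have length $L$ and their midpoints are a distance $\Delta>L$ apart. Put*

$$s=\frac1{\cosh\{(\Delta-L)/4\}},\qquad k=\frac{\cosh\{(\Delta-L)/4\}}{\cosh\{(\Delta+L)/4\}}.$$

*Then (4) holds with*

$$\omega=\frac{\int_0^s\{(1-t^2)(1-k^2t^2)\}^{-1/2}\,dt}{\int_0^1\{(1-t^2)(1-k^2t^2)\}^{-1/2}\,dt}.\tag{5}$$

For fixed $L$, the exponent tends to one as $\Delta\downarrow L$ and to zero as $\Delta\to\infty$. With $L=1$, it is about $0.80$ at $\Delta=2$ and $0.51$ at $\Delta=4$.

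Theorem 1 rests on two further results. The first bounds the modulus of continuity of $\beta_C$, in the spirit of Donoho and Liu (1991). It applies to any fitted member of $\Theta$, however it was obtained.

**Theorem 2.** *Let $\theta,\tilde\theta\in\Theta$, and suppose the curves of $\theta$ satisfy $f_a([0,1])\supseteq I_a$. If $d(P_\theta,P_{\tilde\theta})\le\epsilon$ with $0<\epsilon\le1/e$, then*

$$|\beta_C(\tilde\theta)-\beta_C(\theta)|\le
\begin{cases}C\epsilon,& I_0\cap I_1\text{ has positive length},\\
C\epsilon^{\omega}\log^4(1/\epsilon),& I_0\cap I_1=\varnothing.\end{cases}$$

**Remark 2.** The appendix shows that, for a universal constant $C_0$,
$$d(\widehat P,P_{\bar\theta})\le\epsilon_N:=N^{-1/2}\{C_0+\sqrt{\log(1/\alpha)/2}\}$$
with probability at least $1-\alpha$, where $\bar\theta=(f_0,f_1,n^{-1}\sum_iG_i)$. The convex hull of $\{\beta_C(\theta):d(\widehat P,P_\theta)\le\epsilon_N\}$ is therefore a confidence interval under A1–A3 at every sample size. On the same event, Theorem 2 bounds its length by the order of the upper bound in part 1 or 2 of Theorem 1.

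The second result shows that the slow rate occurs near the usual parametric models. It needs one more condition.

**A4.** For some constant $A$, $Q$-almost every $G$ has a density at least $A^{-1}e^{-Ab^2}$ and satisfies $G([-M,M])\ge2/3$.

For large enough $M$, this covers bounded subject effects added to normal cycle effects. It also covers cycle effects with the bridge distribution of Wang and Louis (2003), which Chen et al. (2013) suggested as a route to likelihood inference.

**Theorem 3.** *Assume A1–A4, with $I_0,I_1$ disjoint and every value of $f_a$ within $N^{-\omega/2}$ of $I_a$. There are constants $c_1,c_2,C_2,N_0$, depending only on $M,I_0,I_1,A$, with the following property. For $N\ge N_0$, $2\le m\le c_1\log N$ and $0<\kappa\le1/4$, put*

$$\delta=c_2\kappa N^{-\omega/2}(C_2\log N/m)^{-(2m+2)\omega}.$$

*There is a measurable map $G\mapsto\tilde G\in\mathcal G$ with*

$$\sup_b|d\tilde G/dG(b)-1|\le\kappa$$

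*such that replacing $f_1$ by $f_1-\delta$, and every $G_i$ by $\tilde G_i$, changes the law of the entire data set by at most $\kappa$ in total variation.*

**Remark 3.** Take $m$ fixed and disjoint ranges. Consider an interval that has coverage $1-\alpha$ and length $O_p(N^{-1/2})$ under a normal or bridge model satisfying A4. Under the alternative in Theorem 3, its coverage is at most $\alpha+\kappa+o(1)$. No diagnostic test has power against that alternative exceeding its size by more than $\kappa$.

**Remark 4.** A finite amount of smoothness does not improve the exponent. Let $G=N(0,1)$, fix an integer $r\ge2$, and take $\kappa=(\log N)^{-r-1}$. The proof shows that $d\tilde G/dG-1$ and its first $r$ derivatives tend to zero uniformly. In particular, $\tilde G$ is eventually log-concave. Also, because the alternative shifts $f_1$ by a constant, the lower bound applies to $f_1(t)-f_0(t)$ at every $t$.

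## 4 Comparison with the marginal effect

The population-average counterpart of $\beta_C$ is

$$\beta_M=\int_0^1\{\operatorname{logit}\pi_1(t)-\operatorname{logit}\pi_0(t)\}\,dt.$$

Let $\mathcal R_M$ be its minimax mean absolute error over $\mathcal P$. Its rate is the expected one, and we record it for comparison.

**Proposition 1.** *Under A1–A3, $\mathcal R_M\le Cn^{-1/2}$ for all $n,J$ and $m\ge2$. If $I_0$ and $I_1$ are disjoint, then also $\mathcal R_M\ge cn^{-1/2}$.*

The marginal effect is limited by the number of subjects. The conditional effect benefits from every cycle, but with exponent $\omega$. For disjoint intervals, fixed $m$ and $J\asymp n^\gamma$, the two risks are

$$\mathcal R_M\asymp n^{-1/2},\qquad \mathcal R_C=n^{-(1+\gamma)\omega/2+o(1)}.$$

The marginal effect is thus easier to estimate when $\gamma<1/\omega-1$, and the conditional effect is easier when $\gamma>1/\omega-1$.

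## 5 Discussion

The results give a precise form to both views in the debate on between-cluster effects. With overlapping ranges, leaving the random-effects distribution unspecified costs nothing in rate. With disjoint ranges and sparse sampling, it costs a power of $N$, even among densities almost equal to the normal density. The marginal risk curves show which case applies.

Our upper bounds use the logistic link, the random design A1, and random effects that are constant within a cycle. Theorem 3 is proved conditionally on doses and times, so it also holds on a fixed grid. The lower bounds persist in any larger model, including models with random curves that contain (1).

We have not determined the exact logarithmic factor in (4), or the exponent when $m/\log N$ has a small positive limit. We make no claim that (2) can be computed efficiently.

## Technical appendix

### A.1 Analytic preliminaries

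The function $\mu_G$ is analytic in $S$. Since $|1+e^{-x-\mathrm iy}|\ge c(\pi-|y|)$, Cauchy's estimates give

$$|\mu_G^{(r)}(x+\mathrm iy)|\le C(\pi-|y|)^{-r-1},\qquad r=0,1,2.\tag{6}$$

For $G\in\mathcal G$ and real $|x|\le3M$, we also have $\mu_G'(x)\ge c$.

For a function $e$ on $[0,1]$, let $\|e\|_*=\sup_x|\int_0^xe|$. Integration by parts gives, for Lipschitz $\psi$,

$$\|e\psi\|_*\le(\|\psi\|_\infty+\|\psi'\|_\infty)\|e\|_*.\tag{7}$$

For the rest of this subsection the intervals are disjoint. The map $z\mapsto\tanh(z/4)$ takes $S$ conformally onto the unit disk. The Green function of $S$ with real pole $u$ is therefore $g(z-u)$, where

$$g(x+\mathrm iy)=-\log|\tanh\{(x+\mathrm iy)/4\}|=\operatorname{artanh}\frac{\cos(y/2)}{\cosh(x/2)}.$$

We use the standard representation of the harmonic measure of a finite union of nondegenerate intervals as a Green equilibrium potential (Saff and Totik 1997, section II.5). It states that

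$$w(z)=\int g(z-u)\,d\lambda(u)\tag{8}$$

for a finite positive measure $\lambda$ on $I$. Since $w$ is bounded, $\lambda$ has no atoms.

**Lemma 1.**

(a) *We have $w(x+\mathrm iy)\le w(x)$ and $w(x+\mathrm iy)\le C(\pi-|y|)$. Also $w(x+\mathrm iy)\to0$ as $|x|\to\infty$, uniformly in $y$.*

(b) *We have $w(z)\ge1-C\operatorname{dist}(z,I)^{1/2}$ on $S$.*

(c) *Let $\ell\ge1$. Suppose $U$ is analytic in $S$, with $|U(z)|\le C(1+|z|)$ for $|\operatorname{Im}z|\le\pi/2$ and $|U|\le Ce^{-\ell}$ on $I_a$. Then $|U'|+|U''|\le C\ell^4e^{-\ell}$ on $I_a$.*

(d) *For each $\ell\ge1$ there is a product $B(z)=\prod_r\tanh\{(z-v_r)/4\}$, with at most $C\ell$ factors and all $v_r\in I$, such that*

$$\big|\log|B(z)|+\ell w(z)\big|\le\log\frac{C}{\min\{1,\operatorname{dist}(z,I)\}},\qquad z\in S\setminus I.\tag{9}$$

*Proof.* Part (a) follows from (8), the formula for $g$, and $w\le1$.

Let $\phi_a(z)=\log|\zeta+\sqrt{\zeta^2-1}|\ge0$, where $z\mapsto\zeta$ is an affine map of $I_a$ onto $[-1,1]$. This function is harmonic off $I_a$, vanishes on $I_a$, and is at most $C\operatorname{dist}(z,I_a)^{1/2}$. Choose $r_0>0$ so that the ellipses $\{\phi_a\le r_0\}$ are disjoint and lie in $|\operatorname{Im}z|\le\pi/2$. In each ellipse, the maximum principle gives

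$$w\ge1-\phi_a/r_0,\qquad |U|\le C\exp\{-\ell(1-\phi_a/r_0)\}.$$

The first inequality proves (b) there, and increasing $C$ proves it elsewhere. The second gives $|U|\le Ce^{-\ell}$ within distance $c\ell^{-2}$ of $I_a$. Cauchy's estimates now prove (c).

For (d), let $v_r$ be the smallest $v$ with $\ell\lambda(-\infty,v]=r$, for $1\le r\le\lfloor\ell\lambda(I)\rfloor$. The signed measure $\sigma=\sum_r\delta_{v_r}-\ell\lambda$ has distribution function in $(-1,0]$. Hence every interval has $\sigma$-measure at most one in absolute value. The superlevel sets of $u\mapsto g(z-u)$ are intervals. Integrating over levels gives

$$\left|\int g(z-u)\,d\sigma(u)\right|\le\max_{u\in I}g(z-u),$$

which implies (9). ∎

### A.2 Proof of Theorem 2

Write $\tilde\theta=(\tilde f_0,\tilde f_1,\tilde G)$ and set

$$s_a=\int_0^1(\tilde f_a-f_a),\qquad e_a=\tilde f_a-f_a-s_a,\qquad \delta=s_1-s_0.$$

Then $|s_a|\le2M$, and $\delta$ is the difference we must bound.

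*Step 1: each curve is determined up to a constant.* Fix $a$ and define

$$q(t,t')=\int H\{f_a(t)+b\}\,[1-H\{f_a(t')+b\}]\,dG(b).$$

Define $\tilde q$ similarly. The identity behind conditional logistic likelihood is

$$\log q(t,t')-\log q(t',t)=f_a(t)-f_a(t').\tag{10}$$

Both $q$ and $\tilde q$ are at least $c$, and their first and mixed partial derivatives are bounded. Thus $\log\tilde q-\log q=(\tilde q-q)\psi$, where
$$\psi=\int_0^1\{q+r(\tilde q-q)\}^{-1}dr$$
is bounded together with its first and mixed partial derivatives.

By assumption, $|\int_0^x\int_0^{x'}(\tilde q-q)|\le2\epsilon$ for all $x,x'$. Integration by parts in each variable gives

$$\left|\int_0^x\!\int_0^{x'}(\log\tilde q-\log q)\right|\le C\epsilon.$$

Subtract the integrals with limits $(x,1)$ and $(1,x)$ and use (10). This yields

$$\|e_a\|_*\le C\epsilon.\tag{11}$$

This step uses no condition on the ranges and holds for every $\epsilon\ge d(P_\theta,P_{\tilde\theta})$.

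*Step 2: two translates of $\mu_{\tilde G}$ fit two pieces of $\mu_G$.* Put

$$D_a(z)=\mu_{\tilde G}(z+s_a)-\mu_G(z).$$

The definition of $d$ gives $\|\mu_{\tilde G}\circ\tilde f_a-\mu_G\circ f_a\|_*\le4\epsilon$. Moreover,

$$\mu_{\tilde G}(\tilde f_a)-\mu_{\tilde G}(f_a+s_a)=e_a\int_0^1\mu_{\tilde G}'(f_a+s_a+re_a)\,dr.$$

The last integral is a bounded Lipschitz function of $t$. Hence (7) and (11) give $\|D_a\circ f_a\|_*\le C\epsilon$. Apply (7) again with $\psi=f_a'$ and use the chain rule to obtain

$$\left|\int_u^vD_a(x)\,dx\right|\le C\epsilon,\qquad u,v\in I_a.\tag{12}$$

We also have

$$D_1-D_0=\delta\Lambda,\qquad \Lambda(z)=\int_0^1\mu_{\tilde G}'(z+s_0+r\delta)\,dr,\tag{13}$$

with $\Lambda\ge c$ on $[-M,M]$. If $I_0\cap I_1$ has positive length, integrating (13) over it proves $|\delta|\le C\epsilon$.

*Step 3: crossing the gap.* Suppose the intervals are disjoint, and put $\ell=\log(1/\epsilon)$. Apply Lemma 1(c) to a primitive of $D_a$ that vanishes at a point of $I_a$. By (6) and (12),

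$$|D_a|+|D_a'|\le C\ell^4\epsilon\quad\text{on }I_a.\tag{14}$$

By (13), the following two Wronskians are equal:

$$V:=D_0'\Lambda-D_0\Lambda'=D_1'\Lambda-D_1\Lambda'.$$

Consequently the single analytic function $V$ satisfies $|V|\le C\ell^4\epsilon$ on both intervals. By (6), it also satisfies $|V(x+\mathrm iy)|\le C(\pi-|y|)^{-4}$.

Consider $\log|V|+\ell w$ on $\{|\operatorname{Im}z|<\pi-1/\ell\}\setminus I$. It is subharmonic and bounded above. It is at most $\log(C\ell^4)$ on $I$, and Lemma 1(a) gives the same bound on the two horizontal lines. The maximum principle for functions bounded above in a strip therefore gives

$$|V(x)|\le C\ell^4\epsilon^{w(x)}\le C\ell^4\epsilon^\omega$$

throughout the gap. Let $u_a$ be the endpoint of the gap belonging to $I_a$. Since $(D_0/\Lambda)'=V/\Lambda^2$, equation (13) gives

$$\delta=\frac{D_1(u_1)}{\Lambda(u_1)}-\frac{D_0(u_0)}{\Lambda(u_0)}-\int_{u_0}^{u_1}\frac{V(x)}{\Lambda(x)^2}\,dx.$$

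Together with (14), this proves $|\delta|\le C\ell^4\epsilon^\omega$. ∎

### A.3 Proof of Theorem 3

Constants in this subsection may also depend on $A$. For now let $\ell\ge\frac12\log N$ be free, and put $\delta=c_2\kappa e^{-\ell\omega}$ with $c_2\le1$. Let $B$ be as in Lemma 1(d). It is analytic for $|\operatorname{Im}z|<2\pi$, and $|B|\le1$ on $\overline S$.

*Step 1: an analytic perturbation.* Let $x_*$ attain the minimum in (3). By Lemma 1(a), there is an open rectangle $\Omega$, symmetric about the real axis and with closure in $S$, such that:

- one vertical side passes through $x_*$;
- $I_1\subset\Omega$ and $I_0\cap\overline\Omega=\varnothing$;
- $w\le\omega$ on its positively oriented boundary $\Gamma$.

Fix $G$ and put $F(z)=\mu_G(z+\delta)-\mu_G(z)$. For $z\notin\Gamma$ with $|\operatorname{Im}z|<2\pi$, define

$$R(z)=-\frac{B(z)}{2\pi\mathrm i}\oint_\Gamma\frac{F(\zeta)}{B(\zeta)}\,\frac{e^{-2A(z-\zeta)^2}}{\zeta-z}\,d\zeta.$$

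Let $h=F+R$ in $\Omega$ and $h=R$ outside $\overline\Omega$. The function $F/B$ is analytic near $\Gamma$, and the inside boundary value of $R$ minus the outside value is $-F$. Hence $h$ extends analytically across $\Gamma$. By symmetry, it is real on the real axis.

On $\Gamma$, (6) gives $|F|\le C\delta$, and (9) gives $|1/B|\le Ce^{\ell\omega}$. Therefore, for $z=x+\mathrm iy$ bounded away from $\Gamma$,

$$|R(z)|\le Cc_2\kappa\,|B(z)|\,e^{-Ax^2}.\tag{15}$$

*Step 2: the perturbation comes from a density.* Define the real function

$$\eta(b)=\frac{h(-b+\mathrm i\pi)-h(-b-\mathrm i\pi)}{2\pi\mathrm i}.$$

The decay in (15) permits integration around $\partial S$. Integrating $h$ gives $\int\eta=0$.

Next integrate $h(\zeta)/(1-e^{\zeta-z})$, for $z\in S$. Its only residue in the strip is $-h(z)$. At both points $\zeta=-b\pm\mathrm i\pi$, the factor $1/(1-e^{\zeta-z})$ equals $H(z+b)$. We obtain the Stieltjes inversion formula

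$$h(z)=\int H(z+b)\eta(b)\,db.$$

By (15), $|\eta(b)|\le Cc_2\kappa e^{-Ab^2}$. Choose $c_2$ so that this is at most $\kappa A^{-1}e^{-Ab^2}$. By A4, $d\tilde G=dG+\eta\,db$ is then a probability measure with $|d\tilde G/dG-1|\le\kappa$. It belongs to $\mathcal G$ because $(3/4)(2/3)=1/2$, and it satisfies $\mu_{\tilde G}=\mu_G+h$. The formulas make $\tilde G$ a measurable function of $G$.

*Step 3: the law of a whole cycle.* For real $u_1,\dots,u_m$ and $\mathbf y\in\{0,1\}^m$, define

$$r_{\mathbf y}(z)=\prod_{k=1}^m\frac{(-e^{z-u_k})^{1-y_k}}{1-e^{z-u_k}}.$$

Let $\gamma$ be a positively oriented simple contour in $|\operatorname{Im}z|\le1$ surrounding all the $u_k$. We claim that, for every probability measure $G$,

$$\int\prod_kH(u_k+b)^{y_k}\{1-H(u_k+b)\}^{1-y_k}\,dG(b)
=1\{\mathbf y=0\}-\frac1{2\pi\mathrm i}\oint_\gamma\mu_G(z)r_{\mathbf y}(z)\,dz.\tag{16}$$

To prove this, fix $b$ and integrate $H(z+b)r_{\mathbf y}(z)$ around a long rectangle with horizontal sides at heights $-\pi/2$ and $3\pi/2$. Those sides cancel by periodicity. The integrand tends to zero at the left end and to $1\{\mathbf y=0\}$ at the right end. Its poles are the $u_k$ and $-b+\mathrm i\pi$. The residue at the last point is $r_{\mathbf y}(-b+\mathrm i\pi)$, which is the product on the left of (16). Integration with respect to $G$ proves the claim.

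Now condition on $G$, the dose and the times of a cycle. Let $p$ and $\tilde p$ be the outcome probabilities in the original and perturbed models. There are two cases.

- Under dose zero, take $u_k=f_0(T_k)$. The functions entering (16) are $\mu_G$ and $\mu_G+h$. They differ by $R$ near $I_0$.
- Under dose one, take $u_k=f_1(T_k)-\delta$. The functions are $\mu_G(\cdot+\delta)$ and $\mu_G+h$. They differ by $h-F=R$ near $I_1$.

In both cases the $u_k$ are within $2N^{-\omega/2}$ of the relevant $I_a$. Put $\rho=(m/\ell)^2$, and suppose that

$$4N^{-\omega/2}\le\rho\le\rho_0,\tag{17}$$

where $\rho_0=\min\{1,\operatorname{dist}(I,\Gamma)/2\}$. Take $\gamma=\{z:\operatorname{dist}(z,I_a)=\rho\}$. On this contour, Lemma 1(b), (9) and the definition of $r_{\mathbf y}$ give

$$|B|\le(C/\rho)e^{-\ell+Cm},\qquad |r_{\mathbf y}|\le(C/\rho)^m.$$

By (15) and (16), $|\tilde p(\mathbf y)-p(\mathbf y)|\le\kappa e^{-\ell}(C/\rho)^{m+1}$. Conditions A2 and A3 give $p(\mathbf y)\ge c^m$. Summing over the $2^m$ outcomes yields

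$$\chi^2(\tilde p,p)\le\kappa^2e^{-2\ell}(C_2\ell/m)^{4m+4},\tag{18}$$

where $C_2\ge e$ does not depend on $\ell,m,N$ or $\kappa$.

*Step 4: choice of $\ell$.* Take

$$\ell=\tfrac12\log N+(2m+2)\log(C_2\log N/m).$$

If $c_1$ is small enough and $m\le c_1\log N$, then $\frac12\log N\le\ell\le\log N$. Hence $4/\log^2N\le\rho\le4c_1^2$, so (17) holds for small $c_1$ and large $N$. This choice gives the stated $\delta$ and makes (18) at most $\kappa^2/N$.

Couple the two models by using the same original $G_i$, doses and times. Given these variables, the cycles are independent. Their total Kullback–Leibler divergence is at most $\kappa^2$, since each divergence is bounded by the corresponding $\chi^2$ divergence. Data processing and Pinsker's inequality complete the proof. ∎

For Remark 4, note that $B$ has $O(\ell)$ factors, each of modulus at most $1+C/\ell$ within distance $1/\ell$ of $\partial S$. Thus $|B|\le C$ there. Take $A=3$, and let $\varphi$ be the standard normal density. By (15), $\eta/\varphi$ is analytic and bounded by $C\kappa$ on $|\operatorname{Im}b|\le1/\ell$. Its $r$th derivative on the real line is therefore at most $C_r\kappa\ell^r$.

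### A.4 Proof of Theorem 1

*Lower bounds.* We use the two-point inequality (Tsybakov 2009, chapter 2). If two target values differ by $\delta$ and the data laws are within $1/2$ in total variation, the maximal mean absolute error is at least $\delta/4$.

Let every $G_i$ be $N(0,1)$, and let $f_0$ be linear with range $I_0$. First let $f_1$ be linear with range $I_1$ enlarged by $N^{-1/2}$ at each end. Replacing $f_1$ by $f_1-N^{-1/2}$ keeps the model in $\mathcal P$ for large $N$. It is equivalent to shifting at most $N$ independent standard normal intercepts by $N^{-1/2}$. The Kullback–Leibler divergence is at most $1/2$, so $\mathcal R_C\ge cN^{-1/2}$ for every $m$.

For disjoint intervals, enlarge the range of $f_1$ by $N^{-\omega/2}$ instead, and apply Theorem 3 with $\kappa=1/4$. Both models belong to $\mathcal P$, because $\delta\le N^{-\omega/2}$. This proves the lower bound in (4).

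*Upper bounds in parts 1 and 2.* Condition on $G_1,\dots,G_n$. The cycles are independent, and $\widehat P$ has mean $P_{\bar\theta}$, where $\bar\theta=(f_0,f_1,n^{-1}\sum_iG_i)$. Convexity of $\mathcal G$ gives $\bar\theta\in\Theta$.

The events defining $d$ form a fixed Vapnik–Chervonenkis class. Symmetrization and the entropy bound for such classes require only independence of the observations (van der Vaart and Wellner 1996, sections 2.2, 2.3 and 2.6). They give

$$E\,d(\widehat P,P_{\bar\theta})\le C_0N^{-1/2}.\tag{19}$$

Changing one cycle changes this distance by at most $1/N$. The bounded differences inequality therefore gives the probability bound in Remark 2.

Put $\epsilon=2d(\widehat P,P_{\bar\theta})+N^{-1/2}$. By (2), $d(P_{\widehat\theta},P_{\bar\theta})\le\epsilon$. Apply Theorem 2 when $\epsilon\le1/e$, and use $|\widehat\beta_C-\beta_C|\le4M$ otherwise. The error is at most $C\epsilon$ in part 1 and $C\epsilon^\omega(\log N)^4$ in part 2. Equation (19) and Jensen's inequality give both upper bounds.

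*Upper bound in part 3.* We estimate a logistic probability at a shifted argument with bias that is exponentially small in $m$. Related approximations are used for panel logit models by Davezies et al. (2021).

Condition on the $G_i$ and divide the cycles into two nearly equal groups. Apply (2) to the first group. Write $\bar f_a=\int f_a$ and $f_a^\circ=f_a-\bar f_a$, and center $\widehat f_a$ in the same way. By (11) and (19),

$$\epsilon':=\max_a\|\widehat f_a^\circ-f_a^\circ\|_*\quad\text{satisfies}\quad E\epsilon'\le CN^{-1/2}.$$

Condition also on the first group. Consider a cycle in the second group with dose $a$ and intercept $b$. For $|v|\le2M$, define

$$\widehat\tau(t)=\tanh\frac{v-\widehat f_a^\circ(t)}2,\qquad \tau(t)=\tanh\frac{v-f_a^\circ(t)}2.$$

Both are bounded in absolute value by $\tau_0=\tanh(2M)<1$. Put $Z_k=2Y_k-1$ and $\xi_{m+1}=0$, and define recursively

$$\xi_k(v)=Z_k+\widehat\tau(T_k)-\widehat\tau(T_k)Z_k\,\xi_{k+1}(v).$$

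Since $\tau_0<1$, both $\xi_k$ and $\partial\xi_k/\partial v$ are bounded by a constant independent of $m$.

Let $\chi(t)=\tanh[\{f_a(t)+b\}/2]$, the conditional mean of $Z_k$ at time $t$. Let $\nu=\tanh\{(\bar f_a+v+b)/2\}$. The addition formula for $\tanh$ gives $\chi+\tau=(1+\chi\tau)\nu$. Given $a$ and $b$, the pairs $(T_k,Z_k)$ are independent. Thus $\nu_k=E(\xi_k\mid a,b)$ satisfies

$$\nu_k-\nu=\int_0^1(\widehat\tau-\tau)(1-\nu\chi)-(\nu_{k+1}-\nu)\int_0^1\chi\widehat\tau.$$

The first integrand is $\widehat f_a^\circ-f_a^\circ$ times a function that is bounded and Lipschitz uniformly in $b$ and $v$. By (7), its integral is at most $C\epsilon'$ in absolute value. Iteration gives $|\nu_1-\nu|\le C\epsilon'+\tau_0^m$.

Let $\Psi(v)$ be the second-group average of $(1-W)\xi_1(v)-W\xi_1(0)$. Let $G^\dagger\in\mathcal G$ be the average intercept distribution in that group. Since $\tanh(x/2)=2H(x)-1$,

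$$\sup_{|v|\le 2M}\left|E\Psi(v)-\{\mu_{G^\dagger}(\bar f_0+v)-\mu_{G^\dagger}(\bar f_1)\}\right|\le C\epsilon'+\tau_0^m.$$

The expression in braces vanishes at $v=\beta_C$ and has derivative at least $c$. The summands of $\Psi$ and $\Psi'$ are independent and bounded, so

$$E\sup_v|\Psi-E\Psi|\le E|\Psi(0)-E\Psi(0)|+\int_{-2M}^{2M}E|\Psi'-E\Psi'|\,dv\le CN^{-1/2}.$$

A minimizer of $|\Psi|$ on $[-2M,2M]$ therefore has unconditional mean absolute error at most $C(N^{-1/2}+\tau_0^m)$. This proves part 3. ∎

### A.5 Proof of Corollary 1

Translate the intervals to $\pm[u,u+L]$, where $u=(\Delta-L)/2$. The map $z\mapsto\cosh(z/2)/\cosh(u/2)$ takes $\{x>0,\ 0<y<\pi\}$ conformally onto the first quadrant. It takes the upper edge to the positive imaginary axis, $[u,u+L]$ to $[1,1/k]$, and zero to $s$.

The elliptic integral
$$\mathcal E(\zeta)=\int_0^\zeta\{(1-t^2)(1-k^2t^2)\}^{-1/2}dt$$
takes this quadrant onto a rectangle. The imaginary axis becomes the side with real part zero, and $[1,1/k]$ becomes the side with real part $\mathcal E(1)$. The rest of the boundary becomes the horizontal sides.

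The pullback of $\operatorname{Re}\mathcal E/\mathcal E(1)$ thus has boundary values zero on the upper edge and one on $[u,u+L]$, and zero normal derivative elsewhere. Reflecting it evenly in both axes gives $w$, by uniqueness. It increases on $[0,u]$, so $\omega=w(0)=\mathcal E(s)/\mathcal E(1)$. ∎

### A.6 Proof of Proposition 1

Let $\theta^*=(f_0,f_1,G^*)$. At each point, the density of $P_{\bar\theta}$ is an average of $n$ independent bounded variables whose mean is the density of $P_{\theta^*}$. Hence $E\,d(P_{\bar\theta},P_{\theta^*})\le Cn^{-1/2}$.

By (2) and (19), the fitted marginal curves $\widehat\pi_a=\mu_{\widehat G}\circ\widehat f_a$ satisfy $E\|\widehat\pi_a-\pi_a\|_*\le Cn^{-1/2}$. Both curves are Lipschitz and bounded away from zero and one. Their difference in logits is therefore $\widehat\pi_a-\pi_a$ times a bounded Lipschitz function. Equation (7) proves the upper bound.

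For the lower bound, take linear curves with ranges $I_0$ and $I_1$. Let $Q_p$ choose $N(0,1)$ with probability $p$, and the point mass at zero otherwise. Then $\beta_M(p)$ is smooth and $\beta_M(0)=\beta_C$. For nondegenerate $G$,

$$0<(\operatorname{logit}\mu_G)'(u)=1-\frac{\operatorname{var}_G\{H(u+b)\}}{\mu_G(u)\{1-\mu_G(u)\}}<1.$$

This is the attenuation identity of Neuhaus et al. (1991). Since $f_1-f_0$ has constant sign, $|\beta_M(1)|<|\beta_C|$. Hence $\beta_M'(p)\ne0$ at some $p\in(0,1)$.

For small $c$, the models with parameters $p$ and $p+cn^{-1/2}$ have targets separated by order $n^{-1/2}$. Their Kullback–Leibler divergence is at most that of the $n$ Bernoulli subject labels, which is at most $1/2$. The two-point inequality completes the proof. ∎
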